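# Rounds versus Bits in Federated $\mathcal X$-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how the regret of federated $\mathcal X$-armed bandit depends jointly on the number of communication rounds and the number of bits. The `Fed-PNE` algorithm attains near-optimal regret in $O(\log T)$ rounds, while batched algorithms need only $O(\log\log T)$. We prove that this saving can require far more communication. For near-optimality dimension $d=0$ and $b\ge\mathrm{polylog}\,T$ bits per client, $\Theta(\log\log T+\log T/\log b)$ rounds are necessary and sufficient. Hence `Fed-PNE` is round-optimal up to a factor $\log\log T$ among all algorithms with polylogarithmic communication. More generally, we find the minimax regret exponent for every fixed number of rounds, bit budget and number of clients. On $[0,1]^D$, keeping the communication volume of `Fed-PNE` costs extra rounds at leading order exactly when $d<D/2$.

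## 1 Introduction

In the federated $\mathcal X$-armed bandit of Li et al. (2022), $M$ clients sample $M$ different functions for $T$ steps and try to maximize their average. Only the average is assumed to be smooth. The algorithm `Fed-PNE` reaches regret $\widetilde O((MT)^{\frac{d+1}{d+2}})$ for large $T$, where $d$ is the near-optimality dimension. Its authors measure communication both by rounds and by the amount of information sent, and observe that both are logarithmic in the common case $d=0$.

The number of rounds looks wasteful. The batched algorithm `BLiN` (Feng et al., 2021) skips levels of the partition and needs only $O(\log\log T)$ batches. However, its first batch examines polynomially many cells. A federated client would report on all of them, because its own rewards do not show which cells are good for the average. To our knowledge, no earlier result rules out better messages that achieve both $O(\log\log T)$ rounds and logarithmic volume.

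**Table 1.** Communication for regret $\widetilde O(\sqrt T)$ on $[0,1]^D$, with $d=0$ and fixed $M\ge2$.

| Result | Rounds | Upload per client |
|---|---|---|
| `Fed-PNE` | $O(\log T)$ | $O(\log T)$ means |
| `BLiN`, run by the server | $O(\log\log T)$ | $\widetilde O(T^{D/(2D+4)})$ means |
| Batched lower bound (Feng et al., 2021) | $\Omega(\log\log T)$ | unlimited |
| This work | $\Theta(\log T/\log\log T)$ | $\mathrm{polylog}\,T$ bits |
| This work | $\Theta(\log\log T+\log T/\log b)$ | $b$ bits |

The contributions are the following.

- **A joint lower bound.** We bound the regret of every algorithm with $r$ rounds and $B$ uploaded bits (Theorem 3.2). Messages are arbitrary, clients may adapt between rounds, and the server's replies are free.
- **The regret exponent.** Node elimination with suitable depths matches this bound (Theorem 3.1). A one-dimensional recursion then gives the minimax exponent (Corollary 3.1).
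- **Easier objectives can need more rounds.** At the regret and volume of `Fed-PNE`, the number of rounds has order $\log\log T$ for $d>0$. We find the leading constant, which changes form at $d=D/2$ and diverges as $d\to0$. At $d=0$ the order jumps to $\log T/\log\log T$ (Corollary 3.2).

## 2 Preliminaries

Throughout, $M,T\ge2$ and $n=MT$. We write $\log$ for the binary logarithm and $[s]=\{1,\dots,s\}$. Information is measured in nats.

### 2.1 Problem Formulation and Performance Measure

Let $\mathcal X=[0,1]^D$ with the supremum norm $\|\cdot\|$. At step $t\in[T]$, client $m\in[M]$ pulls a point $x_{m,t}$ and receives an independent reward in $[0,1]$ with mean $f_m(x_{m,t})$. The global objective is $f=\frac1M\sum_mf_m$, and it attains its maximum $f^*$. The *gap* of $x$ is $f^*-f(x)$. The *regret* is the expected sum of the gaps of all $n$ pulls.

### 2.2 Communication Model

All parties share a random seed $\omega$. Rounds take place at times $0\le t_1\le\dots\le t_r\le T$, with $t_1$ determined by $\omega$. In round $p$ the clients upload messages simultaneously. The server then replies to each client and chooses $t_{p+1}$. A client's pulls and messages may depend on the seed, all its earlier rewards and all replies it has received.

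Given the seed and the earlier rounds, the possible messages of a client form a prefix-free set. An *$(r,B)$-algorithm* uses at most $r$ rounds and uploads at most $B$ bits in total, in every execution.

### 2.3 Definitions and Assumptions

We use the assumptions of Li et al. (2022), specialized to the cube.

**Assumption 1 (Local smoothness).** For all $x,x'\in\mathcal X$,
$$f^*-f(x')\le f^*-f(x)+\max\{f^*-f(x),\|x-x'\|\}.$$

**Assumption 2 (Near-optimality dimension).** For every $\epsilon\in(0,1]$, the points of gap at most $6\epsilon$ can be covered by $C\epsilon^{-d}$ balls of radius $\epsilon$.

For $0\le d\le D$ and $C\ge1$, let $\mathcal F(d,C)$ be the class of instances satisfying both assumptions. Let $\mathrm{Reg}(r,B)$ be the minimax regret of $(r,B)$-algorithms on this class. Algorithms may know $d$ and $C$.

## 3 Algorithm and Analysis

Suppose that the $2^{-y}$-optimal region is known, and one more round is to refine it to scale $2^{-y'}$. There are about $\nu=2^{dy+D(y'-y)}$ candidate cells. Each needs $4^{y'}$ pulls of gap $2^{-y}$, and reports from $\min\{M,4^{y'}\}$ clients. Given budgets $R,B\ge1$, let $\Phi(y)$ be the largest $y'$ such that
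$$\nu\,4^{y'}2^{-y}\le R\qquad\text{and}\qquad\nu\min\{M,4^{y'}\}\le B.\tag{1}$$
Explicitly,
$$\Phi(y)=y+\min\left\{\frac{\log R-(d+1)y}{D+2},\ \max\left\{\frac{\log(B/M)-dy}{D},\ \frac{\log B-(d+2)y}{D+2}\right\}\right\}.\tag{2}$$
Put $y_0=0$ and $y_p=\Phi(y_{p-1})$. The map $\Phi$ is nondecreasing and 1-Lipschitz, and $\Phi(0)\ge0$, so the sequence $(y_p)$ is nondecreasing. The main result is that no algorithm can zoom in substantially faster.

### 3.1 Node Elimination with Skipped Levels

The algorithm combines the elimination of `Fed-PNE` with the level skipping of `BLiN`. A cell of depth $h$ is a dyadic cube of side $2^{-h}$. Set $h_p=\lceil y_p\rceil$, and start with $\mathcal X$ as the only survivor. For each $p\le r$ with $h_p>h_{p-1}$, put $\epsilon=2^{-h_p}$ and run the following phase.

1. Let $\mathcal K^p$ consist of the depth-$h_p$ cells inside the survivors. Put $\tau=\lceil c_0\epsilon^{-2}\log n\rceil$, where $c_0$ depends only on $D$. If $\tau>M$, round it up to a multiple of $M$.
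2. List each cell $\tau$ times in a row, and deal the list cyclically to the clients in a fresh random order. Each client pulls the centre of each entry it receives. A client that is one entry short makes a dummy pull in a cell of $\mathcal K^p$.
3. Each client uploads its empirical mean for each of its cells, rounded to within $\epsilon/2$. The server averages the reports on each cell.
4. The new survivors are the cells whose estimates are within $3\epsilon$ of the best, truncated to at most $3^DC\epsilon^{-d}$ cells.

Afterwards every client pulls the centre of a survivor. The algorithm stops whenever time runs out.

### 3.2 Theoretical Analysis

**Theorem 3.1.** *Let $1\le R\le n$, $B\ge1$ and $r\ge1$. The algorithm uses at most $r$ rounds, uploads $O(rB\log^2n)$ bits and downloads $O(r(B+M)\log^2n)$ bits. Its regret on $\mathcal F(d,C)$ is*
$$O\big(M+rR\log n+n2^{-y_r}\big).$$
*The constants depend only on $C$ and $D$.*

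All proofs are in Appendices B and C.

### 3.3 Regret Lower Bound

**Theorem 3.2.** *Let $0\le d<D'<D$, with $D'$ real. There are constants $C_0,\kappa$, depending only on $d,D',D$, with the following property. Let $C\ge C_0$ and $r,B,R\ge1$. If some $(r,B)$-algorithm has regret at most $R$ on all of $\mathcal F(d,C)$, then*
$$R\ \ge\ n\,2^{-y'_r}(\log n)^{-\kappa r},$$
*where $y'_r$ is computed from (2) with $D'$ in place of $D$.*

**Remark 3.1 (The hard instances).** The clients form two groups. Each group favours a random fractal of dimension at least $D'$, and the two fractals are coupled to meet in a set of dimension $d$. The maximizer lies in their intersection. A group's own data say nothing about which part of its fractal is shared, so it must spread its pulls and bits over all candidates.

Rewards are Bernoulli and $f$ is 1-Lipschitz. When $M\le\log^2n$, every $f_m$ is 2-Lipschitz as well.

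**Corollary 3.1 (Fixed number of rounds).** *Fix $r\ge1$ and $0\le d\le D$. Let $M=n^{\mu+o(1)}$ and $B=n^{\beta+o(1)}$, with $0\le\mu<1$ and $\beta>0$. Let $y_r(\alpha)$ be computed from (2) with $(\log R,\log B,\log M)=(\alpha,\beta,\mu)$, and let $\alpha_r$ be the unique root of $\alpha+y_r(\alpha)=1$ in $[0,1]$. For every $\gamma>0$ and every sufficiently large constant $C$,*
$$n^{\max\{\mu,\alpha_r\}-\gamma}\le\mathrm{Reg}(r,B)\le n^{\max\{\mu,\alpha_r\}+o(1)}\qquad(n\to\infty).$$

**Remark 3.2.** The joint restriction can be much stronger than either restriction alone. If $d=\mu=0$ and $\beta\le D/(D+2r+1)$, then $\alpha_r=1-r\beta/D$. On $[0,1]$, five rounds and $T^{1/20}$ bits therefore give exponent $3/4$. Five rounds with unlimited bits give less than $0.54$, and $T^{1/20}$ bits with unlimited rounds give $1/2$.

**Corollary 3.2 (Rounds for near-optimal regret).** *Let $2\le M\le T^{1/(d+1)}$ and fix $c\ge5$. Let $r^*(b)$ be the least $r$ with $\mathrm{Reg}(r,Mb)\le n^{\frac{d+1}{d+2}}\log^cn$.*

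*(a) If $d=0$ and $C$ is a sufficiently large constant, then, as $T\to\infty$ and uniformly in $b\ge\log^5n$,*
$$r^*(b)=\Theta\Big(\log\log T+\frac{\log T}{\log b}\Big).$$

*(b) Let $0<d<D$ and $b=n^{\frac d{d+2}}\log^cn$. For every $\gamma>0$, every sufficiently large $C$ and all large $T$, the number $r^*(b)$ is within a factor $1\pm\gamma$ of*
$$\frac{\log\log T}{\log(1/\lambda)},\qquad\lambda=1-\min\Big\{\frac dD,\frac{d+1}{D+2}\Big\}.$$

**Remark 3.3.** For fixed $M$, the budget in (b) is the volume of `Fed-PNE` up to logarithms. With no bit limit, the same proof gives $\lambda=1-\frac{d+1}{D+2}$, the ratio used by `BLiN`. The two values agree exactly when $d\ge D/2$.

## 4 Discussions and Conclusions

For $d=0$, the rounds of `Fed-PNE` can be reduced by a factor of order $\log\log T$, and by no more, without giving up polylogarithmic communication. In general, the recursion (2) governs the trade-off between regret, rounds and bits.

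The lower bound has three limitations. It matches the upper bound only as $D'\to D$, which requires a growing constant $C$. It loses a polylogarithmic factor per round, so it says little beyond $\log n/\log\log n$ rounds. Finally, the server schedules the rounds, and rounds triggered by a client are not covered.

# Appendix

## A Additional Related Works

**Federated and batched bandits.** Li et al. (2023) and Arabzadeh et al. (2024) extend phased elimination to personalized objectives. Feng et al. (2021) show that $\Theta(\log\log T)$ batches are needed for Lipschitz bandits, and the first constraint in (1) is their schedule. Feng (2026) removes the need to know $d$.

The closest joint bound is the memory–batch trade-off of Lyu and Huang (2026). It concerns one learner and the full Lipschitz class, and its memory term depends on the product of batches and bits. Their hard instances make half of the coarse cells suboptimal, as ours do at every level.

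**Communication in optimization.** Alistarh and Korhonen (2020) bound the bits needed for non-convex Lipschitz optimization, with no limit on rounds. Sharifnassab et al. (2021) treat one round. Assadi et al. (2019) prove that $r$-round planar linear programming with $N$ constraints needs $\Omega(N^{1/2r})$ bits, which resembles the case $d=0$ here. These results involve neither cumulative regret nor a near-optimality dimension.

**Techniques.** Our proof is a round elimination argument (Miltersen et al., 1998). Hiding the relevant subproblem among decoys with the same marginals follows Alon et al. (2015), and the use of factorized likelihoods follows Bar-Yossef et al. (2004). The additional difficulty is that polynomially many correlated branches must remain alive, and that pulls and bits must be charged in the same induction.

Lemma B.2 is a distributed data processing inequality in the spirit of Braverman et al. (2015). It uses the entropy power inequality as in Oohama (1998), and a logarithmic Sobolev inequality as in Aras et al. (2019).

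## B Notations and Useful Lemmas

### B.1 Notations and Hard Instances

Fix $d<D'<D$. Choose an even integer $L$ so large that $\rho=1/(2L)$ and $s=L^D/2$ satisfy
$$\rho\le1/13,\qquad s\ge\max\{16,\ 8\rho^{-d},\ \rho^{-D'}\}.$$
Put $\Gamma=\log n$, and assume that $n$ exceeds a constant depending on $L$ and $D$. Let $J$ be an integer with $2\le J\le\Gamma$. Define
$$e_j=\rho^j/32,\qquad E_j=e_1+\dots+e_j,\qquad A_j=\min\{\sqrt M,\rho^{-j}\},\qquad\sigma_j=A_j/\Gamma^2.$$

**Nodes and bumps.** We build a tree of depth $J$ in which a node $v$ of depth $j$ has a cube $Q_v$ of side $\rho^j/2$. The root has the cube $[0,1/2]^D$. To obtain the children of $v$, split the concentric cube of half the side into $L^D=2s$ equal cubes. Index these children as $(v,i,\pm)$ with $i\in[s]$.

For $v$ of depth $j\ge1$, let
$$\phi_v(x)=\begin{cases}\min\{e_j,\ \mathrm{dist}(x,\mathbb R^D\setminus Q_v)/4\},&j<J,\\ \mathrm{dist}(x,\mathbb R^D\setminus Q_v)/8,&j=J.\end{cases}$$
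For $j<J$, the bump $\phi_v$ equals $e_j$ on the cubes of all children of $v$. For $j=J$ it is a tent of height $e_J$.

**Labels and names.** A *labelling* $X$ gives each node $v$ of depth $j-1<J$ a label $X_v=(\chi_{v,i},\upsilon_{v,i})_{i\in[s]}$. Under the *prior*, all entries are independent, with
$$\chi_{v,i}\sim\mathrm{Unif}[-1,1],\qquad\upsilon_{v,i}\sim\mathcal N(0,\sigma_j^2/q),\qquad q=\lfloor M/2\rfloor.$$
A *name* is a word over $[s]$ of length at most $J$. A labelling assigns a node to each name: start at the root, and on reading $i$ at $v$ move to $(v,i,\operatorname{sgn}\chi_{v,i})$.

**Partners.** Let $\mathcal T$ be a tree of names, that is, a prefix-closed set. The nodes that $X$ assigns to $\mathcal T$ are called *common*. For a common node $v$ of depth less than $J$, let $\psi_v$ act on the $i$-th entry of a label by
$$(\chi,\upsilon)\mapsto\begin{cases}(\operatorname{sgn}\chi-\chi,\,-\upsilon)&\text{if the name of $v$ followed by $i$ lies in }\mathcal T,\\(-\chi,\,-\upsilon)&\text{otherwise.}\end{cases}$$
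The *partner of $X$ along $\mathcal T$* is the labelling $Y$ with $Y_v=\psi_v(X_v)$ at common nodes and fresh prior labels elsewhere.

Up to a null set, $\psi_v$ is a measure-preserving involution that keeps the signs leading to common children. Let $X$ have the prior law. Generating labels from the root downwards shows that $(X,Y)$ and $(Y,X)$ have the same law for every fixed $\mathcal T$.

**Local objectives.** Call the first $M-q$ clients *Alice* and the other $q$ clients *Bob*. For each entry $(\chi,\upsilon)$ of $X$ at depth $j-1$, draw $q$ independent $\mathcal N(0,\sigma_j^2)$ variables $\zeta_m$, conditioned to have average $\upsilon$. Client $m\le q$ gets the *share* $Z_{m,v,i}=\chi+\zeta_m$. Under the prior, the $\zeta_m$ are thus unconditionally i.i.d. and independent of $\chi$.

Let $[Z]$ denote the share clipped to $[-1-A_j/\Gamma,\,1+A_j/\Gamma]$. With $x^\circ=(3/4,\dots,3/4)$, put
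$$f_0(x)=\tfrac12+\big(E_J-\tfrac12e_J-\|x-x^\circ\|\big)_+,\qquad f_m=f_0+\frac Mq\sum_{v,i}[Z_{m,v,i}]\big(\phi_{(v,i,+)}-\phi_{(v,i,-)}\big).$$
Bob's objectives are built from $Y$ in the same way, with independent draws. If $M$ is odd, Alice's extra client has objective $f_0$. Rewards are Bernoulli.

We call the bump in $f_0$ the *reference tent*. Its height is below $1/32$, and its support misses the root cube. Since $M/q\le3$ and $\rho^jA_j\le1$, we have $|f_m-f_0|\le\frac3{32}(1+J/\Gamma)\le\frac3{16}$. Hence $f_m\in[1/4,3/4]$ for all values of the shares.

### B.2 Supporting Lemmas

**Lemma B.1 (The instances are admissible).** *Let $\mathcal T$ have at most $2\rho^{-dj}$ names of each length $j$, and at most one of length $J$. Let $X$ have the prior law, and let $Y$ be its partner along $\mathcal T$. With probability at least $1-1/n$, the following hold.*

1. *The instance lies in $\mathcal F(d,C_0)$, where $C_0$ depends only on $\rho$ and $D$.*
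2. *For $1\le j\le J$, any point outside the support of the reference tent and outside the interiors of the common depth-$j$ cubes has gap at least $e_j/4$.*
3. *If there is a common node of depth $J$, every point outside the interior of its cube has gap at least $e_J/4$.*

**Proof.** There are at most $2n(2s)^\Gamma$ Gaussian variables $\zeta$ and $\upsilon$. All lie within $\Gamma$ standard deviations of zero, except with probability $4n(2s)^\Gamma e^{-\Gamma^2/2}\le1/n$. On this event no share is clipped, and $|\upsilon|\le\sqrt3/\Gamma\le1/2$. Thus $f=f_0+\sum_vc_v\phi_v$ with $|c_v|\le3$. By the definition of $\psi$, a child $v$ of a common node has $c_v=1$ if it is common, and $c_v\le0$ otherwise.

The regions on which the individual bumps are sloped are disjoint. Each $\phi_v$ is $\frac14$-Lipschitz, so $f$ is 1-Lipschitz. This gives Assumption 1.

For part 2, let $l\le j$ be the first positive depth at which $x$ lies in the interior of no common cube. Smaller depths contribute at most $E_{l-1}$ to $f(x)$, and depth $l$ contributes at most $0$. Greater depths contribute at most $3e_l\rho/(1-\rho)\le e_l/4$. So $f(x)\le\frac12+E_J-\frac34e_j$, while the reference tent gives $f^*\ge\frac12+E_J-\frac12e_J$.

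In part 3, the centre of the common leaf has value $\frac12+E_J$. The reference tent then has gap at least $e_J/2$, and part 2 covers the other points.

It remains to check Assumption 2. If $6\epsilon\ge e_1/4$, a constant number of balls covers $\mathcal X$. Otherwise, let $j\le J$ be largest with $e_j/4>6\epsilon$. By part 2, a point of gap at most $6\epsilon$ lies within $6\epsilon$ of $x^\circ$ or in a common depth-$j$ cube. If $j<J$, there are at most $2\epsilon^{-d}$ such cubes, each of side at most $384\epsilon/\rho$. If $j=J$, there is at most one, and the point lies within $48\epsilon$ of its centre. ∎

**Lemma B.2 (Shares dilute information).** *Let $\chi$ be uniform on $[-1,1]^N$. For $m\in[q]$, let $Z_m=\chi+\zeta_m$, where the $\zeta_{m,l}\sim\mathcal N(0,\varsigma_l^2)$ are independent of each other and of $\chi$, and $\varsigma_l\ge\sigma$. Put $\upsilon=\frac1q\sum_m\zeta_m$. Let $\Pi$ take finitely many values, with $\Pr(\Pi=\pi\mid\chi,Z)=\prod_mF_m(\pi,Z_m)$. Then*
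$$I(\chi,\upsilon;\Pi)\le(\sigma^{-2}+q^{-1})\,I(Z;\Pi).$$

**Proof.** Let $G_m=(\zeta_{m,l}/\varsigma_l)_l$ and $\bar G=q^{-1/2}\sum_mG_m$. All these vectors are standard Gaussian. By the product form, $G_1,\dots,G_q$ remain independent given $(\chi,\Pi)$.

For independent vectors, the entropy power inequality gives $\mathsf h(q^{-1/2}\sum_mG_m)\ge\frac1q\sum_m\mathsf h(G_m)$, where $\mathsf h$ is differential entropy (Dembo et al., 1991). Applying it conditionally yields
$$I(\upsilon;\Pi\mid\chi)=I(\bar G;\Pi\mid\chi)\le\frac1q\sum_mI(G_m;\Pi\mid\chi)=\frac1qI(Z;\Pi\mid\chi)\le\frac1qI(Z;\Pi).\tag{3}$$

Next let $P_\pi(\chi)=\Pr(\Pi=\pi\mid\chi)$. Differentiating the Gaussian density gives
$$\partial_l\ln P_\pi=\frac{\sqrt q}{\varsigma_l}\,\mathbb E[\bar G_l\mid\chi,\Pi=\pi].$$
The squared Euclidean norm of the mean of any law is at most twice its divergence from the standard Gaussian. Therefore
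$$\mathbb E\|\nabla\ln P_\Pi\|_2^2\le2q\sigma^{-2}I(\bar G;\Pi\mid\chi)\le2\sigma^{-2}I(Z;\Pi).$$

The standard Gaussian law satisfies $\mathrm{Ent}(P)\le\frac12\mathbb E[\|\nabla P\|_2^2/P]$ (Gross, 1975). So does the law of $\chi$, which is its image under the coordinatewise 1-Lipschitz map $\operatorname{erf}(\cdot/\sqrt2)$. Hence
$$I(\chi;\Pi)=\sum_\pi\mathrm{Ent}(P_\pi)\le\sigma^{-2}I(Z;\Pi).$$
Adding (3) finishes the proof. ∎

**Lemma B.3 (Conditioning on the other branches).** *Let $(\xi_v)_{v\in W}$ be independent, and let $\Pi$ take finitely many values. Partition $W$ into families of size $s$, and let $1\le k\le s/2$. Independently of $(\xi,\Pi)$, choose:*

- *a union $S^+$ of a fixed positive number of families, each family being equally likely to be included;*
- *independent uniform $k$-subsets of the included families, with union $S$;*
- *a uniform element $w\in S$.*

*Then $\mathbb E\,I(\xi_w;\Pi\mid\xi_{S\setminus w})\le2I(\xi_W;\Pi)/|W|$.*

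**Proof.** By independence, $I(\xi_v;\Pi\mid\xi_V)$ is nondecreasing in the set $V\not\ni v$. Let $w'$ be uniform among the members of the family of $w$ outside $S$. Then $(S\setminus w,w')$ has the same law as $(S\setminus w,w)$. Given $S$, the element $w'$ is uniform on $S^+\setminus S$. Monotonicity and the chain rule give
$$\mathbb E\,I(\xi_w;\Pi\mid\xi_{S\setminus w})\le\mathbb E\,I(\xi_{w'};\Pi\mid\xi_S)\le\mathbb E\,\frac{I(\xi_{S^+\setminus S};\Pi\mid\xi_S)}{|S^+\setminus S|}\le\frac{2\,\mathbb E\,I(\xi_{S^+};\Pi)}{|S^+|}.$$
Fix an order on $W$. For the same reasons, $I(\xi_{S^+};\Pi)\le\sum_{v\in S^+}I(\xi_v;\Pi\mid\xi_{<v})$. This sum has expectation $\frac{|S^+|}{|W|}I(\xi_W;\Pi)$. ∎

## C Main Proofs

### C.1 Proof of the Upper Bound (Theorem 3.1)

The first term in (2) keeps $y_p\le\log R/(d+1)\le\log n$. Thus at most $2(2n)^D$ cells can occur.

Each cell of $\mathcal K^p$ is either pulled equally often by all clients, or pulled once by each of $\tau$ uniformly chosen distinct clients. Apply Hoeffding's inequality to the rewards and to the sampling without replacement (Hoeffding, 1963). Given the past, the estimate is within $\epsilon$ of the value of $f$ at the centre, except with probability $4e^{-\tau\epsilon^2/8}$. For a suitable $c_0$, all estimates are this accurate with probability at least $1-1/n$. The complementary event adds at most $1$ to the regret.

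On the good event we argue by induction on the phase. A cell containing a maximizer has estimate at least $f^*-2\epsilon$, and no estimate exceeds $f^*+\epsilon$. So this cell passes the test. Every cell that passes has a centre of gap at most $6\epsilon$, and by Assumption 1 all its points have gap at most $12\epsilon$. A ball of radius $\epsilon$ contains at most $3^D$ centres, so by Assumption 2 no truncation occurs.

In every execution, truncation ensures that
$$|\mathcal K^p|\le3^DC\,2^{Dh_p-(D-d)h_{p-1}}\le6^DC\,2^{dy_{p-1}+D(y_p-y_{p-1})}.$$
By (1), the regret of phase $p$ on the good event is at most
$$12\cdot2^{-h_{p-1}}(|\mathcal K^p|\tau+M)=O(R\log n+M2^{-h_{p-1}}).$$
The depths $h_{p-1}$ of the executed phases are distinct, so the second terms sum to $O(M)$. The remaining pulls cost at most $12n2^{-y_r}$.

By (1) again, a phase has $|\mathcal K^p|\min\{M,\tau\}=O(B\log n)$ client–cell pairs. Each pair needs $O(\log n)$ bits in each direction. The schedule, dummy pulls and final point need a further $O(\log n)$ downloaded bits per client and round. ∎

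### C.2 Proof of the Regret Lower Bound (Theorem 3.2)

Since $R\ge1$, bounded values of $n$ are handled by enlarging $\kappa$. Fix the algorithm, and include all its randomness in $\omega$.

**Step 1: Depths.** Let $\Phi'$ be the map (2) with $D'$ in place of $D$. Put $g=\log(1/\rho)$ and $z=\kappa_1\log\Gamma$, where $\kappa_1$ is a large constant. Let $h_0=0$, and let $h_p$ be the least integer with
$$gh_p\ge\max\{gh_{p-1},\Phi'(gh_{p-1})\}+z.$$
These depths increase strictly. The map $y\mapsto\max\{y,\Phi'(y)\}$ is nondecreasing and 1-Lipschitz, so induction gives $gh_r\le y'_r+r(z+g)$. With $J=h_r+1$, it therefore suffices to prove
$$R\ge n\rho^J/1024.\tag{4}$$
This is immediate if $J>\Gamma$. So assume $J\le\Gamma$, which also gives $r\le\Gamma$.

For consecutive depths $h=h_{p-1}$ and $h'=h_p$, we have
$$\min\{B/A_{h'}^2,\ R\rho^{2h'-h}\}\ \rho^{dh+D'(h'-h)}\le2^{-D'z}.\tag{5}$$
Indeed, the left side is the smaller ratio of budget to cost in (1), taken with $D'$, $y=gh$ and $y'=gh'$. This minimum equals $1$ at $y'=\Phi'(y)$. Both ratios fall by a factor of at least $2^{D'z}$ when $y'$ grows by $z$.

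**Step 2: The random tree and its cuts.** Put $N_j=2^{\lfloor dgj\rfloor}$ and $k_j=2N_j/N_{j-1}$, so that $2\le k_j\le4\rho^{-d}\le s/2$. Choose $\mathcal T$ uniformly among the trees of names with the following profile.

- For $0\le j\le J-2$, exactly $N_j$ names of length $j$ have children, and each of them has $k_{j+1}$ children.
- There is exactly one name of length $J$.

There are $2N_j$ names of length $j$ for $1\le j<J$. Let $u_p$ be the prefix of length $h_p$ of the unique longest name. Let $\mathcal T_p$ be $\mathcal T$ with the proper descendants of $u_p$ removed. Lemma B.1 applies to $\mathcal T$ and to every $\mathcal T_p$.

Draw $X$ from the prior, independently of $\mathcal T$, and let $Y$ be its partner along $\mathcal T$. Let $Y^{(p)}$ be the partner of $X$ along $\mathcal T_p$, and let $X^{(p)}$ be the partner of $Y$ along $\mathcal T_p$.

Write $\mathbb P$ for the law when the algorithm runs on $(X,Y)$. For $1\le p\le r+1$, write $\mathbb Q_p$ for the law when it runs on $(X,Y^{(p-1)})$. Let $\Sigma$ consist of $\omega$, $\mathcal T$ and the labels of $X$ at the common nodes of $\mathcal T$. Using the labels of $Y$ instead gives the same information. Before the run, $X$ is independent of $(Y,Y^{(p-1)})$ given $\Sigma$.

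**Step 3: Change of measure.** Let $\Pi_p$ be the uploads of the first $p$ rounds. Together with $\omega$, they determine the replies and the schedule. Once these are fixed, the clients act independently. Hence, on any pair of labellings $(X,Y)$,
$$\Pr(\Pi_p=\pi\mid\omega,X,Y)=\ell_p(\pi,X)\,\ell'_p(\pi,Y).$$
Here $\ell_p$ is the probability that Alice sends her part of $\pi$ when given the replies computed from $\pi$. It does not depend on Bob's round-$p$ messages. The factor $\ell'_p$ is the analogue for Bob, and both depend implicitly on $\omega$. Define
$$\begin{aligned}\mathsf a_p&=\mathbb E[\ell_p(\pi,X)\mid\Sigma],&\mathsf a_p^-&=\mathbb E[\ell_p(\pi,X^{(p)})\mid\Sigma],\\ \mathsf b_p&=\mathbb E[\ell'_p(\pi,Y)\mid\Sigma],&\mathsf b_p^-&=\mathbb E[\ell'_p(\pi,Y^{(p)})\mid\Sigma].\end{aligned}$$
The expectations are taken for fixed $\pi$ and then evaluated at $\pi=\Pi_p$. All four equal $1$ for $p=0$.

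Let $\mathcal V_p$ consist of $\Sigma$, $X$, Alice's shares, $\Pi_{p-1}$ and her rewards up to time $t_p$, with $t_{r+1}=T$. It determines her pulls up to $t_p$ and her round-$p$ messages. Bob affects the law of $\mathcal V_p$ only through the probability of his first $p-1$ rounds of messages. This factor is $\mathsf b_{p-1}$ under $\mathbb P$ and $\mathsf b^-_{p-1}$ under $\mathbb Q_p$. So every function $\theta\in[0,1]$ of $\mathcal V_p$ satisfies
$$\mathbb E_{\mathbb P}\,\theta\le\mathbb P(\mathsf b_{p-1}>4\mathsf b^-_{p-1})+4\,\mathbb E_{\mathbb Q_p}\theta.\tag{6}$$

**Step 4: Little is learned below $u_p$.** Fix $p\le r$ and work under $\mathbb Q_p$. Write $h=h_{p-1}$, $h'=h_p$, $w=u_p$ and $\Pi=\Pi_p$.

Let $U$ be the set of childless names of length $h$ in $\mathcal T_{p-1}$. Let $W$ be the set of all their extensions to length $h'$. Since $|U|\ge N_h$,
$$|W|\ge\tfrac12\rho^{-dh-D'(h'-h)}.\tag{7}$$
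Identify names with the nodes that $X$ assigns to them. For $v\in W$, let $\xi_v$ be the labels of $X$ on the whole subtree of nodes rooted at $v$, including $v$. Let $Z$ be Alice's shares on these subtrees.

Let $\mathcal H$ consist of $\omega$, $\mathcal T_{p-1}$, $Y^{(p-1)}$, Bob's shares, and Alice's labels and shares outside these subtrees. None of the subtrees contains a common node of $\mathcal T_{p-1}$. So, given $\mathcal H$, the $\xi_v$ are independent and have the prior law.

We bound $I(Z;\Pi\mid\mathcal H)$ in two ways. First, it is at most $B$, because $\Pi$ takes at most $2^B$ values given $\omega$.

Second, it is at most the expected divergence between the law of all rewards and their law when $Z$ is replaced by $0$. This replacement changes the means only in the cubes $Q_v$ with $v\in W$. Since $\rho^jA_j$ is nonincreasing, it changes them by at most
$$3\sum_{j=h'+1}^J2e_jA_j\le\tfrac3{16}\Gamma\rho^{h'}A_{h'}.$$
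For means in $[1/4,3/4]$, the Bernoulli divergence is at most $16/3$ times the squared difference. By Lemma B.1(2), each pull in these cubes has gap at least $\rho^{h+1}/128$, except on an event of probability $1/n$. The expected number of such pulls is therefore at most $128R\rho^{-h-1}+1\le129R\rho^{-h-1}$. The chain rule for divergence now gives
$$I(Z;\Pi\mid\mathcal H)\le\min\{B,\ 129\rho^{-1}\Gamma^2A_{h'}^2R\rho^{2h'-h}\}.$$

Given $\mathcal H$, the likelihood of $\Pi$ factorizes over the clients. Lemma B.2 therefore applies with $\sigma=A_{h'}/\Gamma^2$, for which $\sigma^{-2}+q^{-1}\le2\Gamma^4/A_{h'}^2$. Hence
$$I(\xi_W;\Pi\mid\mathcal H)\le258\rho^{-1}\Gamma^6\min\{B/A_{h'}^2,\ R\rho^{2h'-h}\}.\tag{8}$$

Under $\mathbb Q_p$, the instance and the run depend on $\mathcal T$ only through $\mathcal T_{p-1}$. Given $\mathcal T_{p-1}$, the tree $\mathcal T$ is obtained by attaching, at a uniform element of $U$, a uniform tree with the missing profile.

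Let $S=\mathcal T\cap W$, and let $S^+$ consist of the names in $S$ and their siblings. The missing profile fixes $|S^+|$. The conditional law of $\mathcal T$ is invariant under three operations:

- moving the attached tree to another element of $U$;
- permuting sibling names below $U$, together with their subtrees;
- permuting the subtrees hanging from $S$.

The first two show that all sibling families of $W$ are equally likely to lie in $S^+$, and that $S$ meets the included families in independent uniform $k_{h'}$-subsets. The third shows that $w$ is uniform in $S$. So Lemma B.3 applies given $\mathcal H$. Combining it with (5), (7) and (8),
$$I(\xi_w;\Pi\mid\mathcal H,\mathcal T,\xi_{S\setminus w})\le1032\rho^{-1}\Gamma^{6-D'\kappa_1}\le\eta^2,\qquad\eta:=\frac1{80\Gamma},$$
provided $\kappa_1$ is large enough.

Let $\mathcal G$ consist of $\omega$, $\mathcal T$, $Y^{(p-1)}$, and the labels of $X$ at the common nodes of $\mathcal T$ outside the subtree of $w$. It is determined by $(\mathcal H,\mathcal T,\xi_{S\setminus w})$, and $\xi_w$ has the prior law under either conditioning. Consequently,
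$$I(\xi_w;\Pi\mid\mathcal G)\le\eta^2.\tag{9}$$

**Step 5: Cutting at $u_p$ rarely changes Alice's likelihood much.** Let $\mathbb Q'$ be the law of $(\mathcal G,\xi_w,\Pi)$ obtained from $\mathbb Q_p$ by making $\xi_w$ and $\Pi$ independent given $\mathcal G$. By (9) and Pinsker's inequality, the two laws are within $\eta$ in total variation.

Let $\bar\ell(\pi,\xi_w)$ be the prior average of $\ell_p(\pi,X)$ over the labels not fixed by $(\mathcal G,\xi_w)$. Let $\bar\ell(\pi)$ be its further average over $\xi_w$. Bob's factor is determined by $(\mathcal G,\pi)$ and cancels, so
$$\frac{d\mathbb Q_p}{d\mathbb Q'}=\frac{\bar\ell(\Pi,\xi_w)}{\bar\ell(\Pi)}.$$

First restrict both laws to $\mathcal G$, $\Pi$ and the labels of the common nodes in the subtree of $w$. The density becomes $\mathsf a_p/\bar\ell(\Pi)$. The event that it exceeds $2$ is at least twice as likely under $\mathbb Q_p$ as under $\mathbb Q'$. Its $\mathbb Q_p$-probability is therefore at most $2\eta$.

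Next restrict both laws to $(\mathcal G,\Pi,X_w)$, and call the density $\Lambda(\Pi,X_w)$. In the same way, $\mathbb Q'(\Lambda(\Pi,X_w)<1/2)\le2\eta$.

The labelling $X^{(p)}$ agrees with $X$ at the common nodes outside the subtree of $w$. It equals $-\psi_w(X_w)$ at $w$, where $\psi_w$ is taken along $\mathcal T$, and it is fresh elsewhere. Hence
$$\mathsf a_p^-/\bar\ell(\Pi)=\Lambda(\Pi,-\psi_w(X_w)).$$
The map $-\psi_w$ is determined by $\mathcal G$ and preserves the prior. So this ratio is below $1/2$ with $\mathbb Q'$-probability at most $2\eta$, and with $\mathbb Q_p$-probability at most $3\eta$. Together, the two estimates give
$$\mathbb Q_p(\mathsf a_p>4\mathsf a_p^-)\le5\eta.$$

This event is determined by $\mathcal V_p$, so (6) yields
$$\mathbb P(\mathsf a_p>4\mathsf a_p^-)\le\mathbb P(\mathsf b_{p-1}>4\mathsf b_{p-1}^-)+20\eta.$$
The same inequality holds with Alice and Bob exchanged. Their labellings are exchangeable, and the possible extra client has a fixed objective. By induction,
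$$\mathbb P(\mathsf b_r>4\mathsf b_r^-)\le20r\eta\le1/4.\tag{10}$$

**Step 6: Alice misses the optimum.** Let $\theta$ be the fraction of Alice's pulls that lie in the interior of the common depth-$J$ cube. Under $\mathbb Q_{r+1}$, given $\mathcal T_r$, $X$ and the run, this cube is uniform among at least $s$ cubes with disjoint interiors. So $\mathbb E_{\mathbb Q_{r+1}}\theta\le1/s$.

By (6) and (10), $\mathbb E_{\mathbb P}\theta\le1/4+4/s\le1/2$. Alice makes at least $n/2$ pulls. Parts 1 and 3 of Lemma B.1 therefore give
$$R\ge\frac n2\Big(\frac12-\frac1n\Big)\frac{e_J}4\ge\frac{n\rho^J}{1024},$$
which is (4). ∎

### C.3 Proofs of the Corollaries

**Corollary 3.1.** By (2), $y_r$ is continuous in all its parameters, nondecreasing in $\log R$, and positively homogeneous in $(\log R,\log B,\log M)$. Also $y_r(0)=0$, so $\alpha_r$ is well defined.

For the upper bound, apply Theorem 3.1 with $R=n^{\alpha_r}$ and bit parameter $B/\log^3n$.

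For the lower bound, fix $0\le\alpha<\alpha_r$, so that $\alpha+y_r(\alpha)<1$. This strict inequality persists when $D$ is replaced by a nearby $D'<D$. If $d=D$, also replace $d$ by a nearby value below $D'$, which only shrinks the class. Theorem 3.2 then excludes regret $n^\alpha$ for large $C$ and $n$.

Finally, the regret is $\Omega(M)$. Give all clients the objective $\frac12+(\frac14-\|x-x_0\|)_+$, with $x_0$ uniform on $\{(\frac14,\dots,\frac14),(\frac34,\dots,\frac34)\}$. Each client's first pull is independent of $x_0$ and has expected gap at least $1/8$. ∎

**Corollary 3.2.** Put $y^*=\log n/(d+2)$. The condition on $M$ gives $\log M\le y^*$ and $\log n=\Theta(\log T)$.

*Upper bounds.* Apply Theorem 3.1 with $R=n^{\frac{d+1}{d+2}}$, and continue until $y^*-y_r\le1$.

In (a), use the bit parameter $Mb^{1/5}$. Each step from $y$ gains at least $\min\{(y^*-y)/(D+2),\ \log b/(5D)\}$. So $O(\log\log n+\log n/\log b)$ rounds suffice.

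In (b), use the bit parameter $Mn^{d/(d+2)}$. Then $y^*-y_p\le\lambda^py^*$, so $\lceil\log y^*/\log(1/\lambda)\rceil$ rounds suffice.

In both cases $r=O(\log n)$, so the logarithmic factors of Theorem 3.1 fit within the stated budgets for large $n$.

*Lower bounds.* Take $R=n^{\frac{d+1}{d+2}}\log^cn$ and $B=Mb$. Theorem 3.2 requires
$$y'_r\ge y^*-O(r\log\log n).\tag{11}$$
Whenever $y'\ge y^*/2$, the minimum in (1) equals $M$. Therefore
$$\Phi'(y)\le\max\left\{\frac{y^*}2,\ y+\min\Big\{\frac{\log R-(d+1)y}{D'+2},\ \frac{\log b-dy}{D'}\Big\}\right\}.\tag{12}$$
For $d=0$, this gives $y'_r\le y^*/2+r\log b/D'$. Together with (11), it follows that $r=\Omega(\log n/\log b)$.

Now put $\lambda'=1-\frac1{D'+2}$ in (a), and $\lambda'=1-\min\{\frac d{D'},\frac{d+1}{D'+2}\}$ in (b). Induction on (12) gives
$$y'_r\le y^*-\tfrac12(\lambda')^ry^*+O(r\log\log n).$$
Comparing with (11), we get $(\lambda')^r\log n=O(r\log\log n)$. Hence
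$$r\ge(1-o(1))\frac{\log\log n}{\log(1/\lambda')}.$$
This completes (a). Taking $D'$ close enough to $D$ completes (b). ∎
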